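\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\di}{\mathrm d}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\bT}{\mathbf T}
\newcommand{\fJ}{\mathfrak J}
\newcommand{\fj}{\mathfrak j}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sG}{\mathscr G}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Central Limit Theorem for Bayesian Neural Networks trained with Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the trajectorial Central Limit Theorem (CLT) of Descours, Huix, Guillin, Michel, Moulines and Nectoux for wide two-layer Bayesian neural networks. It covers their three training schemes (idealized, \emph{Bayes-by-Backprop} and \emph{Minimal VI}), under the same assumptions and in the same spaces. Up to a vanishing error, the fluctuation process is the image of sums of independent random variables under a fixed continuous linear map. One deterministic estimate, proved by characteristics, gives the a priori bound, the convergence and the uniqueness of the limit. The representation also shows that the limiting variances of Minimal VI dominate those of the other two schemes, which the original paper observed numerically.
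\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian neural network (BNN) carries a probability distribution on its weights. In variational inference this distribution is chosen in a parametric family by stochastic gradient descent (SGD), usually with the Bayes-by-Backprop (BbB) estimator of the gradient \cite{blundell}. For a two-layer network with $N$ neurons, Descours, Huix, Guillin, Michel, Moulines and Nectoux \cite{colt} showed that the empirical distribution of the variational parameters has a deterministic limit as $N\to\infty$. The limit is the same for BbB, for an idealized scheme with exact integrals, and for a cheaper scheme called Minimal VI (MiVI). In \cite[Theorem 2]{clt} they proved that the fluctuations around it, of order $N^{-1/2}$, are described by a linear stochastic partial differential equation.

Their proof, the only one we know of, is by compactness. It takes thirteen lemmas and seven propositions, and imports further estimates from \cite{colt,jmlr}. We prove the same theorem with four lemmas. Our contributions are the following.
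\begin{itemize}
\item We write the fluctuation process as the exact solution of a linear equation whose transport part is deterministic and whose other part is bounded. Solving this equation path by path replaces the auxiliary particle system, the energy estimates, the Hilbert--Schmidt embeddings, the tightness of the fluctuations and the study of their limit points. The Law of Large Numbers (LLN) is not needed as an input.
\item We reduce the noise of all three schemes to sums of independent variables. For BbB, a conditional variance computation replaces the study of the joint empirical distribution of the parameters and the Monte Carlo samples.
\item We deduce that the limiting fluctuation of MiVI is that of BbB plus an independent Gaussian process. This settles the comparison of variances left open after Theorem 2 in \cite{clt}.
\end{itemize}

Section~\ref{sec:setting} describes the model and its mean-field limit. Section~\ref{sec:clt} states the results and explains the argument. Complete proofs are in Appendix~\ref{sec:proof}.

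\paragraph{Related works.}
CLTs for non-Bayesian two-layer networks trained by SGD were proved by compactness in \cite{ss,jmlr}; see also \cite{ggk}. The weighted Sobolev framework is that of \cite{fm}. Our moment bound and our Taylor expansion of one SGD step follow \cite{ss,jmlr,colt}, and are proved again below.

Deriving a fluctuation theorem from a continuous solution map is a classical idea. Our model is Kurtz's argument for finite-dimensional density dependent processes \cite[Chapter 11]{ek}. For mean-field diffusions, a pathwise approach is due to Tanaka \cite{tanaka}; see also \cite{cdfm}. Characteristics were used to study fluctuations by Braun and Hepp \cite{bh}, and for gradient flow on shallow networks in \cite{chen}.

The closest recent work is \cite{law}. Starting from the CLT of \cite{jmlr}, it uses a backward transport equation to show that the limit is Gaussian and to compute its covariance. It also points out that uniqueness in law requires the noise to be independent of the initial fluctuation, and proves this for non-Bayesian networks. Our Lemma~\ref{le:linear} is a forward counterpart of that duality. We apply it at finite $N$, to prove the CLT itself.

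\section{Setting and mean-field limit}\label{sec:setting}

The model and the assumptions are those of \cite{clt}. We write $\langle f,\mu\rangle$ for integrals and for duality pairings, and $\nabla$ for the gradient in $\theta$.

\subsection{Variational family and Evidence Lower Bound}

The network is $x\mapsto\frac1N\sum_{i=1}^N\mathsf s(w^i,x)$, with activation $\mathsf s:\R^d\times\mathsf X\to\R$. Under the variational distribution the weights are independent and $w^i\sim q^1_{\theta^i}$, where
\[
q^1_\theta=\mathfrak N(m,g(\rho)^2I_d),\qquad \theta=(m,\rho)\in\R^{d+1},\qquad g(\rho)=\log(1+e^\rho).
\]
Each weight has prior $P_0^1=\mathfrak N(m_0,\sigma_0^2I_d)$. Maximizing the regularized evidence lower bound means minimizing the expected square loss plus $\frac1N\sum_i\mathscr D_{\rm KL}(q^1_{\theta^i}|P_0^1)$. The penalty enters the dynamics through
\[
K(\theta)=\nabla\mathscr D_{\rm KL}(q^1_\theta|P_0^1)
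=\Big(\frac{m-m_0}{\sigma_0^2},\ \frac d{\sigma_0^2}\,g(\rho)g'(\rho)-d\,\frac{g'(\rho)}{g(\rho)}\Big).
\]

\begin{remark}\label{re:K}
All derivatives of $K$ of order at least one are bounded. For $\rho\ge0$, use that $\log2\le g\le 1+\rho$, that $|g'|\le1$, and that the higher derivatives of $g$ decay exponentially. For $\rho\le0$, both $gg'$ and $g'/g$ are smooth functions of $e^\rho\in[0,1]$.
\end{remark}

The law $q^1_\theta$ is represented as the image of a fixed law $\gamma$ under a map $\Psi_\theta$, for instance $\gamma=\mathfrak N(0,I_d)$ and $\Psi_\theta(z)=m+g(\rho)z$. We set
\[
\phi(\theta,z,x)=\mathsf s(\Psi_\theta(z),x),\qquad h_x(\theta)=\langle\phi(\theta,\cdot,x),\gamma\rangle .
\]

\subsection{The three Stochastic Gradient Descent algorithms}

Given data $(x_k,y_k)_{k\ge0}$ and a learning rate $\kappa>0$, each algorithm has the form
\begin{equation}\label{eq:sgd}
\theta^i_{k+1}=\theta^i_k-\frac\kappa N\big(U^i_k+K(\theta^i_k)\big),\qquad 1\le i\le N,\quad k\ge0 .
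\end{equation}

\paragraph{Idealized SGD.} The integrals against $\gamma$ are exact:
\[
U^i_k=\frac1N\sum_{j\ne i}\big(h_{x_k}(\theta^j_k)-y_k\big)\nabla h_{x_k}(\theta^i_k)
+\frac1N\big\langle(\phi(\theta^i_k,\cdot,x_k)-y_k)\nabla\phi(\theta^i_k,\cdot,x_k),\gamma\big\rangle .
\]

\paragraph{Bayes-by-Backprop SGD.} Each neuron draws its own sample from $\gamma$:
\[
U^i_k=\frac1N\sum_{j=1}^N\big(\phi(\theta^j_k,\mathsf Z^j_k,x_k)-y_k\big)\nabla\phi(\theta^i_k,\mathsf Z^i_k,x_k).
\]

\paragraph{Minimal VI SGD.} All neurons share two samples:
\[
U^i_k=\frac1N\sum_{j=1}^N\big(\phi(\theta^j_k,\mathsf Z^1_k,x_k)-y_k\big)\nabla\phi(\theta^i_k,\mathsf Z^2_k,x_k).
\]

In each case, $\mathcal F^N_k$ is the $\sigma$-algebra generated by the initial parameters and by the data and samples of steps $0,\dots,k-1$.

\subsection{Assumptions and mean-field equation}

We denote by \textbf A the following assumptions.
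\begin{enumerate}
\item[\textbf{A1.}] The law $\gamma$ has a density and moments of all orders. Each $\Psi_\theta$ is a $\mathcal C^1$-diffeomorphism of $\R^d$ sending $\gamma$ to $q^1_\theta$. The map $\theta\mapsto\Psi_\theta(z)$ is smooth, and its derivatives of order $|\alpha|\ge1$ satisfy $|\partial_\alpha\Psi_\theta(z)|\le C_\alpha\mathfrak b(z)$, where $\mathfrak b(z)=1+|z|^{\mathfrak p_0}$ for some integer $\mathfrak p_0\ge1$.
\item[\textbf{A2.}] The data are i.i.d.\ with law $\pi$ on a compact set $\mathsf X\times\mathsf Y$, and $(x_k,y_k)$ is independent of $\mathcal F^N_k$.
\item[\textbf{A3.}] The function $\mathsf s$ is in $\mathcal C_b^\infty$: it is smooth, and bounded together with all its derivatives.
\item[\textbf{A4.}] The $\theta^i_0$ are i.i.d.\ with a compactly supported law $\mu_0$.
\item[\textbf{A5.}] For BbB and MiVI, the $\mathsf Z^j_k$ are i.i.d.\ with law $\gamma$ and independent of the data. The data point and the samples of step $k$ are jointly independent of $\mathcal F^N_k$.
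\end{enumerate}
The empirical distributions are $\nu^N_k=\frac1N\sum_i\delta_{\theta^i_k}$ and $\mu^N_t=\nu^N_{\lfloor Nt\rfloor}$. To a probability measure $\mu$ on $\R^{d+1}$ we associate the vector field
\[
v[\mu]=-\kappa K-\kappa\int_{\mathsf X\times\mathsf Y}\big(\langle h_x,\mu\rangle-y\big)\nabla h_x\,\pi(\di x,\di y).
\]
Let $\mathcal P_1(\R^{d+1})$ be the Wasserstein space of order one.

\begin{theorem}[\cite{colt}]\label{th:mf}
Assume {\rm\textbf A}. There is a unique $\bar\mu\in\mathcal C(\R_+,\mathcal P_1(\R^{d+1}))$ such that, for all $f\in\mathcal C_b^\infty(\R^{d+1})$ and $t\ge0$,
\begin{equation}\label{eq:mf}
\langle f,\bar\mu_t\rangle=\langle f,\mu_0\rangle+\int_0^t\langle v_s\cdot\nabla f,\bar\mu_s\rangle\,\di s,
\qquad\text{where } v_s=v[\bar\mu_s].
\end{equation}
\end{theorem}

This statement only serves to define $\bar\mu$. The convergence $\mu^N\to\bar\mu$, also proved in \cite{colt}, will not be used.

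\section{Main results: Central Limit Theorem and comparison of the schemes}\label{sec:clt}

For integers $L,\ell\ge0$, let $\mathcal H^{L,\ell}$ be the completion of $\mathcal C_c^\infty(\R^{d+1})$ for the norm
\[
\|f\|^2_{\mathcal H^{L,\ell}}=\sum_{|\alpha|\le L}\int_{\R^{d+1}}\frac{|\partial_\alpha f(\theta)|^2}{1+|\theta|^{2\ell}}\,\di\theta ,
\]
and let $\mathcal H^{-L,\ell}$ be its dual. Both are separable Hilbert spaces. We fix integers
\begin{equation}\label{eq:exponents}
\fJ>\frac{d+1}2+6,\qquad \fj>\frac{d+1}2 .
\end{equation}
The values used in \cite{clt}, $\fJ_3=4\lceil\frac{d+1}2\rceil+8$ and $\fj_3=\lceil\frac{d+1}2\rceil+1$, satisfy \eqref{eq:exponents}. We study
\[
\eta^N_t=\sqrt N(\mu^N_t-\bar\mu_t),\qquad t\ge0 .
\]

\begin{definition}
A $\mathfrak G$-process is a random element $\sG$ of $\mathcal C(\R_+,\mathcal H^{-\fJ,\fj})$ such that, for any $f_1,\dots,f_p\in\mathcal H^{\fJ,\fj}$, the process $(\sG_t[f_1],\dots,\sG_t[f_p])_{t\ge0}$ starts at $0$, is centered, and has independent Gaussian increments.
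\end{definition}

The limit equation asks that, almost surely, for all $f\in\mathcal H^{\fJ,\fj-1}$ and $t\ge0$,
\begin{equation}\tag{EqL}\label{eq:L}
\begin{aligned}
\langle f,\eta_t\rangle={}&\langle f,\eta_0\rangle+\sG_t[f]-\kappa\int_0^t\langle\nabla f\cdot K,\eta_s\rangle\,\di s\\
&-\kappa\int_0^t\!\int\big(\langle h_x,\bar\mu_s\rangle-y\big)\langle\nabla f\cdot\nabla h_x,\eta_s\rangle\,\pi(\di x,\di y)\,\di s\\
&-\kappa\int_0^t\!\int\langle h_x,\eta_s\rangle\langle\nabla f\cdot\nabla h_x,\bar\mu_s\rangle\,\pi(\di x,\di y)\,\di s .
\end{aligned}
\end{equation}

\begin{definition}\label{d:weak}
Fix an initial law and a covariance structure. A weak solution of \eqref{eq:L} is a random element $\eta$ of $\mathcal C(\R_+,\mathcal H^{-\fJ+1,\fj})$, on some probability space, which has this initial law and satisfies \eqref{eq:L} for a $\mathfrak G$-process with this covariance, independent of $\eta_0$.
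\end{definition}

The covariance depends on the algorithm through the randomness $\zeta_k$ that all neurons share at step $k$. For a probability measure $\mu$, set
\[
\sQ[f](\zeta,\mu)=\big(\langle a_\zeta,\mu\rangle-y\big)\,\langle\nabla f\cdot\nabla b_\zeta,\mu\rangle ,
\]
with the following conventions.
\begin{itemize}
\item For the idealized and BbB algorithms, $\zeta_k=(x_k,y_k)$. For $\zeta=(x,y)$, we put $a_\zeta=b_\zeta=h_x$.
\item For MiVI, $\zeta_k=(x_k,y_k,\mathsf Z^1_k,\mathsf Z^2_k)$. For $\zeta=(x,y,z^1,z^2)$, we put $a_\zeta=\phi(\cdot,z^1,x)$ and $b_\zeta=\phi(\cdot,z^2,x)$.
\end{itemize}

\begin{theorem}\label{th:clt}
Assume {\rm\textbf A}, and consider any of the three algorithms.
\begin{enumerate}
\item In the Skorokhod space $\mathcal D(\R_+,\mathcal H^{-\fJ+1,\fj})$, $\eta^N$ converges in law to a process $\eta^\star$ with continuous paths.
\item The variable $\eta_0^\star$ is centered Gaussian, and
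\begin{equation}\label{eq:cov0}
\Cov\big(\langle f_1,\eta^\star_0\rangle,\langle f_2,\eta^\star_0\rangle\big)=\Cov\big(f_1(\theta^1_0),f_2(\theta^1_0)\big),\qquad f_1,f_2\in\mathcal H^{\fJ-1,\fj}.
\end{equation}
Up to equality in law, $\eta^\star$ is the only weak solution of \eqref{eq:L} with this initial law and with covariance structure
\begin{equation}\label{eq:cov}
\Cov\big(\sG_t[f_1],\sG_s[f_2]\big)=\kappa^2\int_0^s\Cov\big(\sQ[f_1](\zeta_0,\bar\mu_r),\sQ[f_2](\zeta_0,\bar\mu_r)\big)\,\di r
\end{equation}
for $0\le s\le t$ and $f_1,f_2\in\mathcal H^{\fJ,\fj}$. Pathwise uniqueness also holds for \eqref{eq:L}.
\end{enumerate}
\end{theorem}

\begin{remark}
For $(\fJ,\fj)=(\fJ_3,\fj_3)$ this is Theorem 2 of \cite{clt}, with two misprints corrected: the factor $\kappa^2$ is printed there as $\eta^2$, and the space of test functions is printed with exponent $-\fJ_3$. The independence in Definition~\ref{d:weak} belongs to the usual notion of weak solution and is left implicit in \cite{clt}. Without it the law of $\eta_0+\sG$ would not be determined. We prove that it holds for the limit.
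\end{remark}

\begin{corollary}\label{co:var}
Assume {\rm\textbf A}. Let $\eta^{\rm BbB}$ be the limit for the idealized and BbB algorithms, and $\eta^{\rm MiVI}$ the limit for MiVI. Both are centered Gaussian, and $\eta^{\rm MiVI}$ has the law of the sum of $\eta^{\rm BbB}$ and an independent centered Gaussian process. In particular, for all $t\ge0$ and $f\in\mathcal H^{\fJ-1,\fj}$,
\[
\Var\langle f,\eta^{\rm MiVI}_t\rangle\ge\Var\langle f,\eta^{\rm BbB}_t\rangle .
\]
\end{corollary}

The obstacle in Theorem~\ref{th:clt} is that the drift $\mu\mapsto-\mathrm{div}(v[\mu]\mu)$ loses a derivative and a power of the weight, so that Gronwall's lemma does not apply in a fixed space. We use the identity
\[
v[\mu^N_t]\mu^N_t-v_t\bar\mu_t=v_t\,(\mu^N_t-\bar\mu_t)+(v[\mu^N_t]-v_t)\,\mu^N_t .
\]
The first term transports $\eta^N$ along a deterministic flow, and Duhamel's formula removes it. In the second term $\eta^N$ is only tested against the smooth functions $h_x$, and the divergence falls on the probability measure $\mu^N_t$, which is controlled by its moments. Hence $\eta^N$ solves a Volterra equation with a bounded kernel. A first use of the resulting estimate shows that $\eta^N$ is bounded in probability. A second use allows us to replace $\mu^N$ by $\bar\mu$ in the kernel and in the noise. The continuous mapping theorem then concludes.

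\section{Conclusion}

The CLT for the three schemes reduces to an invariance principle for independent variables and to one estimate on a linear transport equation. The solution map of this equation is the same for all the schemes. They differ only through the noise shared by all neurons, and this is why their limiting variances can be ordered. Our constants depend on the time horizon, so the argument gives no information on fluctuations uniformly in time.

\begin{thebibliography}{99}
\bibitem{blundell} C.~Blundell, J.~Cornebise, K.~Kavukcuoglu and D.~Wierstra. Weight uncertainty in neural networks. \emph{ICML}, 2015.
\bibitem{bh} W.~Braun and K.~Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. \emph{Comm. Math. Phys.} 56, 1977.
\bibitem{chen} Z.~Chen, G.~M.~Rotskoff, J.~Bruna and E.~Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. \emph{NeurIPS}, 2020. arXiv:2008.09623.
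\bibitem{cdfm} M.~Coghi, J.-D.~Deuschel, P.~Friz and M.~Maurelli. Pathwise McKean--Vlasov theory with additive noise. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1812.11773.
\bibitem{law} A.~Descours, A.~Guillin, G.~Lacour, M.~Michel, B.~Nectoux and P.~Stos. Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process. arXiv:2606.05982, 2026.
\bibitem{jmlr} A.~Descours, A.~Guillin, M.~Michel and B.~Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2207.12734.
\bibitem{colt} A.~Descours, T.~Huix, A.~Guillin, M.~Michel, \'E.~Moulines and B.~Nectoux. Law of large numbers for Bayesian two-layer neural network trained with variational inference. \emph{COLT}, 2023. arXiv:2307.04779.
\bibitem{clt} A.~Descours, T.~Huix, A.~Guillin, M.~Michel, \'E.~Moulines and B.~Nectoux. Central limit theorem for Bayesian neural network trained with variational inference. arXiv:2406.09048, 2024.
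\bibitem{ek} S.~N.~Ethier and T.~G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{fm} B.~Fernandez and S.~M\'el\'eard. A Hilbertian approach for fluctuations on the McKean--Vlasov model. \emph{Stochastic Process. Appl.} 71, 1997.
\bibitem{ggk} B.~Gess, R.~S.~Gvalani and V.~Konarovskyi. Conservative SPDEs as fluctuating mean field limits of stochastic gradient descent. arXiv:2207.05705, 2022.
\bibitem{kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{ss} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a central limit theorem. \emph{Stochastic Process. Appl.} 130, 2020. arXiv:1808.09372.
\bibitem{tanaka} H.~Tanaka. Limit theorems for certain diffusion processes with interaction. In \emph{Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, 1984.
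\end{thebibliography}

\appendix
\section{Proof of the Central Limit Theorem}\label{sec:proof}

Throughout, \textbf A is in force and $T\ge1$ is an arbitrary integer. Constants $C$ may depend on $T$ and on the order of the moment considered, but not on $N$, $i$ or $k$. We use the following textbook results.
\begin{enumerate}
\item[\textbf{P1.}] If $Y_1,Y_2,\dots$ are i.i.d., centered and square integrable in a separable Hilbert space, then $N^{-1/2}\sum_{i\le N}Y_i$ converges in law to the centered Gaussian variable with the covariance of $Y_1$ \cite[Chapter 10]{lt}.
\item[\textbf{P2.}] For each $N$, let $(Y^N_k)_{k\ge0}$ be independent centered vectors in $\R^p$. Suppose that $\sup_N\max_{k<NT}\E|Y^N_k|^4<\infty$ for all $T$, and that $\frac1N\sum_{k<\lfloor Nt\rfloor}\Cov(Y^N_k)\to\Gamma(t)$ for all $t$, with $\Gamma$ continuous. Then $N^{-1/2}\sum_{k<\lfloor Nt\rfloor}Y^N_k$ converges in law in $\mathcal D(\R_+,\R^p)$ to the continuous centered process with independent Gaussian increments and covariance $\Gamma(t)$ at time $t$ \cite[Theorem 7.1.4]{ek}.
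\item[\textbf{P3.}] A family of laws on a complete separable metric space is tight if, for each $\varepsilon>0$, they all give mass at least $1-\varepsilon$ to the $\varepsilon$-neighborhood of one compact set \cite[Theorem 3.2.2]{ek}.
\item[\textbf{P4.}] A continuous injection between Polish spaces maps Borel sets to Borel sets \cite[Theorem 15.1]{kechris}.
\end{enumerate}
We also use Doob's inequality in the following form. If the $Y_k$ are square integrable and $\mathcal F^N_{k+1}$-measurable, with values in a separable Hilbert space, then
\begin{equation}\label{eq:doob}
\E\max_{l\le NT}\Big\|\sum_{k<l}Y_k\Big\|\le\sum_{k<NT}\E\big\|\E[Y_k|\mathcal F^N_k]\big\|+2\Big(\sum_{k<NT}\E\|Y_k\|^2\Big)^{1/2}.
\end{equation}
Indeed, the $Y_k-\E[Y_k|\mathcal F^N_k]$ are martingale differences with second moments at most $\E\|Y_k\|^2$.

\subsection{Notation and moment bounds}

For $0\le n\le5$, set $H_n=\mathcal H^{\fJ-5+n,\,\fj+4-n}$, and let $(E_n,\|\cdot\|_n)$ be its dual. Then
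\[
E_0\hookrightarrow E_1\hookrightarrow\dots\hookrightarrow E_4=\mathcal H^{-\fJ+1,\fj}\hookrightarrow\mathcal H^{-\fJ,\fj}\hookrightarrow E_5 .
\]
Thus $E_4$ is the space of the theorem, and $H_5$ is the space of test functions in \eqref{eq:L}. Let $\mathcal B_n$ be the Banach space of bounded measurable maps $u:[0,T]\to E_n$, with norm $\|u\|_{n,T}=\sup_{t\le T}\|u_t\|_n$. By separability, measurability in $E_n$ can be checked against test functions in $\mathcal C_c^\infty$. We record three elementary bounds.
\begin{enumerate}
\item[\textbf I.] Sobolev's inequality on the unit ball around $\theta$, together with \eqref{eq:exponents}, gives
\[
|\partial_\alpha f(\theta)|\le C(1+|\theta|)^{\fj+4}\|f\|_{H_n}\quad\text{for }|\alpha|\le n+1 .
\]
In particular $\|\mu\|_0\le C\langle(1+|\cdot|)^{\fj+4},\mu\rangle$ for a probability measure $\mu$.
\item[\textbf{II}.] For a smooth vector field $v$, set $[v]=|v(0)|+\sum_{1\le|\alpha|\le\fJ}\|\partial_\alpha v\|_\infty$, and define $\bT_v$ by $\langle f,\bT_vu\rangle=\langle v\cdot\nabla f,u\rangle$. Since $|v(\theta)|\le C[v](1+|\theta|)$, Leibniz's rule gives $\|v\cdot\nabla f\|_{H_n}\le C[v]\|f\|_{H_{n+1}}$. Hence
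\[
\|\bT_vu\|_{n+1}\le C[v]\,\|u\|_n,\qquad 0\le n\le4 .
\]
\item[\textbf{III}.] By \textbf{A1}, \textbf{A3} and the chain rule, $|\partial_\alpha\phi(\cdot,z,x)|\le C_\alpha\mathfrak b(z)^{|\alpha|}$ for all $\alpha$. Since $\fj>\frac{d+1}2$, a cutoff argument shows that $\mathcal C_b^\infty\subset H_4$. With Remark~\ref{re:K} we obtain, uniformly in $x$ and in the probability measure $\mu$,
\[
\|\phi(\cdot,z,x)\|_{H_4}+[\nabla\phi(\cdot,z,x)]\le C\mathfrak b(z)^{\fJ+1},\qquad
\|h_x\|_{H_4}+[\nabla h_x]+\big[v[\mu]\big]\le C .
\]
\end{enumerate}

\paragraph{The drift.} Define the bilinear map
\[
B(u,u')=-\kappa\int\langle h_x,u\rangle\,\bT_{\nabla h_x}u'\,\pi(\di x,\di y).
\]
By \textbf{II} and \textbf{III},
\begin{equation}\label{eq:B}
\|B(u,u')\|_{n+1}\le C\|u\|_4\|u'\|_n,\qquad 0\le n\le 4.
\end{equation}
Since $v[\mu]$ is affine in $\mu$, probability measures $\mu,\mu'$ with moments of all orders satisfy
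\begin{equation}\label{eq:split}
\bT_{v[\mu]}\mu-\bT_{v[\mu']}\mu'=\bT_{v[\mu']}(\mu-\mu')+B(\mu-\mu',\mu).
\end{equation}

\paragraph{The noise.} The linear form $f\mapsto\sQ[f](\zeta,\mu)$ is $\sQ(\zeta,\mu)=(\langle a_\zeta,\mu\rangle-y)\bT_{\nabla b_\zeta}\mu$. Its mean under the law of $\zeta_0$ is
\[
\bar\sQ(\mu)=\int(\langle h_x,\mu\rangle-y)\,\bT_{\nabla h_x}\mu\,\pi(\di x,\di y)
\]
for all three algorithms; for MiVI this uses the independence of $\mathsf Z^1_0$, $\mathsf Z^2_0$ and $(x_0,y_0)$. The centered noise $\xi(\zeta,\mu)=-\kappa(\sQ(\zeta,\mu)-\bar\sQ(\mu))$ therefore satisfies
\begin{equation}\label{eq:center}
\bT_{v[\mu]}\mu+\xi(\zeta,\mu)=-\kappa\bT_K\mu-\kappa\sQ(\zeta,\mu).
\end{equation}
We have $|\langle a_\zeta,\mu\rangle-y|\le C$ and
\[
\sQ(\zeta,\mu)-\sQ(\zeta,\mu')=(\langle a_\zeta,\mu\rangle-y)\bT_{\nabla b_\zeta}(\mu-\mu')+\langle a_\zeta,\mu-\mu'\rangle\bT_{\nabla b_\zeta}\mu' .
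\]
So \textbf{II} and \textbf{III} provide a function $c$ such that $c(\zeta_0)$ has moments of all orders and, for $0\le n\le4$,
\begin{equation}\label{eq:xi}
\|\xi(\zeta,\mu)\|_1\le c(\zeta)\|\mu\|_0,\qquad
\|\xi(\zeta,\mu)-\xi(\zeta,\mu')\|_{n+1}\le c(\zeta)(1+\|\mu'\|_0)\|\mu-\mu'\|_n .
\end{equation}

\begin{lemma}\label{le:moments}
For every integer $p\ge1$,
\[
\E\max_{k\le NT}|\theta^i_k|^p+\max_{k<NT}\E|N(\theta^i_{k+1}-\theta^i_k)|^p+\E\|\mu^N\|^p_{0,T}+\sup_{t\le T}\langle|\cdot|^p,\bar\mu_t\rangle\le C .
\]
Moreover, $\bar\mu:[0,T]\to E_0$ is Lipschitz, and $\bar\mu_t=\mu_0+\int_0^t\bT_{v_s}\bar\mu_s\,\di s$ in $E_1$.
\end{lemma}

\begin{proof}
Let $\mathfrak b^i_k$ be $1$, $\mathfrak b(\mathsf Z^i_k)$ or $\mathfrak b(\mathsf Z^2_k)$ for the idealized, BbB or MiVI algorithm respectively. By \eqref{eq:sgd} and \textbf{III}, $N|\theta^i_{k+1}-\theta^i_k|\le C(|\theta^i_k|+\mathfrak b^i_k)$. The discrete Gronwall lemma and \textbf{A4} give
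\[
\max_{k\le NT}|\theta^i_k|\le C\Big(1+\frac1N\sum_{k<NT}\mathfrak b^i_k\Big).
\]
The first three bounds follow from Jensen's inequality and \textbf I.

Next let $V=(1+|\cdot|^2)^p$ and $f_\varepsilon=V/(1+\varepsilon V)\in\mathcal C_b^\infty$. Then $|v_s\cdot\nabla f_\varepsilon|\le Cf_\varepsilon$ uniformly in $\varepsilon>0$. Apply Gronwall's lemma to \eqref{eq:mf} and let $\varepsilon\to0$ to get $\sup_{t\le T}\langle V,\bar\mu_t\rangle\le C$. By \textbf I, this implies $|\langle v_s\cdot\nabla f,\bar\mu_s\rangle|\le C\|f\|_{H_0}$. The last two assertions now follow from \eqref{eq:mf} and the density of $\mathcal C_c^\infty$.
\end{proof}

\subsection{The linear equation}

\begin{lemma}\label{le:linear}
Let $0\le n\le3$, $w\in\mathcal B_n$ and $\mu\in\mathcal B_0$. There is a unique $u\in\mathcal B_4$ such that
\begin{equation}\label{eq:lin}
u_t=w_t+\int_0^t\big(\bT_{v_s}u_s+B(u_s,\mu_s)\big)\,\di s\quad\text{in }E_5,\qquad t\le T .
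\end{equation}
This solution, denoted by $S(w,\mu)$, is linear in $w$ and satisfies
\begin{equation}\label{eq:key}
\|S(w,\mu)\|_{n+1,T}\le Ce^{C\|\mu\|_{0,T}}\|w\|_{n,T},
\end{equation}
where $C$ does not depend on $w$ or $\mu$.
\end{lemma}

\begin{proof}
\textbf{Step 1. The flow.} The field $v_t$ and all its $\theta$-derivatives are continuous in $(t,\theta)$. It grows at most linearly, and its derivatives of order at least one are bounded. Let $X_{s,t}$, for $s,t\in[0,T]$, be its flow: $\partial_tX_{s,t}=v_t(X_{s,t})$ and $X_{s,s}=\mathrm{id}$. This is a smooth diffeomorphism with inverse $X_{t,s}$. Gronwall's lemma, applied to the equation and to its successive derivatives in $\theta$, shows that $1+|X_{s,t}(\theta)|\le C(1+|\theta|)$ and that $|\partial_\alpha X_{s,t}|\le C_\alpha$ for $|\alpha|\ge1$.

For $f\in\mathcal C_c^\infty$, put $f_{s,t}=f\circ X_{s,t}$. The chain rule and the change of variables $\theta=X_{t,s}(\theta')$ give $\|f_{s,t}\|_{H_l}\le C\|f\|_{H_l}$ for $0\le l\le5$. Hence the formula $\langle f,P_{s,t}u\rangle=\langle f_{s,t},u\rangle$ defines operators $P_{s,t}$ that are uniformly bounded on each $E_l$. Moreover,
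\begin{equation}\label{eq:char}
\partial_sf_{s,t}=-v_s\cdot\nabla f_{s,t},\qquad \partial_tf_{s,t}=(v_t\cdot\nabla f)\circ X_{s,t},
\end{equation}
the first identity because $f_{s,t}\circ X_{0,s}$ does not depend on $s$. The $f_{s,t}$ are supported in a common compact set, so these derivatives exist and are continuous in each $H_l$.

\medskip\noindent
\textbf{Step 2. Duhamel's formula.} For $e,\psi\in\mathcal B_4$, we claim that
\begin{equation}\label{eq:duhamel}
e_t=\int_0^t(\bT_{v_s}e_s+\psi_s)\,\di s\ \text{ for all }t\le T
\quad\Longleftrightarrow\quad
e_t=\int_0^tP_{s,t}\psi_s\,\di s\ \text{ for all }t\le T .
\end{equation}
It suffices to test against $f\in\mathcal C_c^\infty$. If the left side holds, $e$ is absolutely continuous in $E_5$. The first identity in \eqref{eq:char} gives $\frac{\di}{\di s}\langle f_{s,t},e_s\rangle=\langle f_{s,t},\psi_s\rangle$ for almost every $s$, and integration over $[0,t]$ gives the right side. Conversely, the second identity in \eqref{eq:char} gives
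\[
\langle f,P_{s,t}\psi_s\rangle=\langle f,\psi_s\rangle+\int_s^t\langle v_r\cdot\nabla f,P_{s,r}\psi_s\rangle\,\di r .
\]
Integrating over $s\in[0,t]$ and using Fubini's theorem, we see that the right side implies the left.

\medskip\noindent
\textbf{Step 3. The Volterra equation.} Apply \eqref{eq:duhamel} with $e=u-w$ and $\psi_s=\bT_{v_s}w_s+B(u_s,\mu_s)$. For $u\in\mathcal B_4$, equation \eqref{eq:lin} is then equivalent to $u=\tilde w+\Lambda u$, where
\[
\tilde w_t=w_t+\int_0^tP_{s,t}\bT_{v_s}w_s\,\di s,\qquad (\Lambda u)_t=\int_0^tP_{s,t}B(u_s,\mu_s)\,\di s .
\]
By \textbf{II}, $\|\tilde w\|_{n+1,T}\le C\|w\|_{n,T}$. By \eqref{eq:B}, $\|(\Lambda u)_t\|_l\le C\|\mu\|_{0,T}\int_0^t\|u_s\|_l\,\di s$ for $1\le l\le4$. So $\Lambda^k$ has norm at most $(CT\|\mu\|_{0,T})^k/k!$ on $\mathcal B_l$. With $l=4$, this shows that $u=\sum_{k\ge0}\Lambda^k\tilde w$ is the unique solution. With $l=n+1$, it gives \eqref{eq:key}.
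\end{proof}

We abbreviate $S(w,\bar\mu)$ to $Sw$. By uniqueness, the solutions for different $T$ agree on their common interval. If $w\in\mathcal C(\R_+,E_1)$, then $Sw$ is locally bounded in $E_2$ by \eqref{eq:key}, so $Sw-w$ is locally Lipschitz in $E_3$ by \eqref{eq:lin}. Using \eqref{eq:key} again, we conclude that
\begin{equation}\label{eq:S}
S:\mathcal C(\R_+,E_1)\to\mathcal C(\R_+,E_4)\quad\text{is linear and continuous}
\end{equation}
for the topologies of locally uniform convergence.

\subsection{One step of the algorithms}

Define $r_k\in E_1$ by
\begin{equation}\label{eq:step}
N(\nu^N_{k+1}-\nu^N_k)=\bT_{v[\nu^N_k]}\nu^N_k+\xi(\zeta_k,\nu^N_k)+r_k .
\end{equation}

\begin{lemma}\label{le:step}
For each of the three algorithms and all $k<NT$,
\[
\E\|r_k\|_1^2\le\frac CN\qquad\text{and}\qquad\E\big\|\E[r_k|\mathcal F^N_k]\big\|_1\le\frac CN .
\]
\end{lemma}

\begin{proof}
Let $\hat\sQ_k$ be the linear form $f\mapsto\frac1N\sum_i\nabla f(\theta^i_k)\cdot U^i_k$. By \eqref{eq:sgd}, Taylor's formula and \textbf I,
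\[
N(\nu^N_{k+1}-\nu^N_k)=-\kappa\bT_K\nu^N_k-\kappa\hat\sQ_k+\tau_k,
\]
where
\[
\|\tau_k\|_1\le C\sum_{i=1}^N\big(1+|\theta^i_k|+|\theta^i_{k+1}|\big)^{\fj+4}|\theta^i_{k+1}-\theta^i_k|^2 .
\]
Lemma~\ref{le:moments} gives $\E\|\tau_k\|_1^2\le C/N^2$, so $\tau_k$ satisfies both bounds. By \eqref{eq:center}, $r_k=\tau_k-\kappa\Delta_k$ with $\Delta_k=\hat\sQ_k-\sQ(\zeta_k,\nu^N_k)$. It remains to bound $\Delta_k$.

\emph{MiVI.} Here $\Delta_k=0$.

\emph{Idealized SGD.} The vector $U^i_k$ differs from $(\langle h_{x_k},\nu^N_k\rangle-y_k)\nabla h_{x_k}(\theta^i_k)$ only in the term $j=i$, hence by at most $C/N$. So $\E\|\Delta_k\|_1^2\le C/N^2$ by \textbf I and Lemma~\ref{le:moments}.

\emph{BbB.} Here $\hat\sQ_k=\lambda\beta$, where
\[
\lambda=\frac1N\sum_{j=1}^N\big(\phi(\theta^j_k,\mathsf Z^j_k,x_k)-y_k\big)\in\R,\qquad
\beta=\frac1N\sum_{i=1}^N\bT_{\nabla\phi(\cdot,\mathsf Z^i_k,x_k)}\delta_{\theta^i_k}\in E_1 .
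\]
Let $\E'$ be the conditional expectation given $\mathcal F^N_k$ and $(x_k,y_k)$, and set $\bar\lambda=\E'\lambda$ and $\bar\beta=\E'\beta$. Then $\sQ(\zeta_k,\nu^N_k)=\bar\lambda\bar\beta$. Under $\E'$, each of $\lambda$ and $\beta$ is an average of $N$ independent terms. The terms of $\lambda$ are bounded. Those of $\beta$ have bounded second moments under $\E$, by \textbf I--\textbf{III} and Lemma~\ref{le:moments}. Therefore
\[
|\lambda|\le C,\qquad \E'|\lambda-\bar\lambda|^2\le\frac CN,\qquad \E\|\bar\beta\|_1^2\le C,\qquad \E\|\beta-\bar\beta\|_1^2\le\frac CN .
\]
The first bound of the lemma follows from $\Delta_k=\lambda(\beta-\bar\beta)+(\lambda-\bar\lambda)\bar\beta$. The second follows from $\E'\Delta_k=\E'[(\lambda-\bar\lambda)(\beta-\bar\beta)]$, the Cauchy--Schwarz inequality and the tower property.
\end{proof}

\subsection{Convergence of the independent noise to a $\mathfrak G$-process}

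Set
\[
\bar M^N_t=\frac1{\sqrt N}\sum_{k<\lfloor Nt\rfloor}\xi(\zeta_k,\bar\mu_{k/N}),
\]
and let $G^N$ be its piecewise linear interpolation between the times $k/N$. The summands are independent and centered. By \eqref{eq:xi}, their fourth moments in $E_1$ are bounded for $k<NT$. Hence
\begin{equation}\label{eq:interp}
\E\|G^N-\bar M^N\|_{1,T}^4\le\frac1{N^2}\sum_{k<NT}\E\|\xi(\zeta_k,\bar\mu_{k/N})\|_1^4\le\frac CN .
\end{equation}

\begin{lemma}\label{le:noise}
The pair $(\eta^N_0,G^N)$ converges in law in $E_1\times\mathcal C(\R_+,E_1)$ to a pair $(\eta^\star_0,\sG)$ with independent components. Here $\eta^\star_0$ is centered Gaussian with covariance \eqref{eq:cov0}, and $\sG$ is a $\mathfrak G$-process with covariance \eqref{eq:cov}.
\end{lemma}

\begin{proof}
The variable $\eta^N_0=N^{-1/2}\sum_i(\delta_{\theta^i_0}-\mu_0)$ converges by \textbf{P1}, since its summands are bounded in $E_1$. It is independent of $G^N$, which is a function of $(\zeta_k)_{k\ge0}$. So it suffices to prove that $G^N$ converges.

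By \eqref{eq:xi} and Lemma~\ref{le:moments}, the map $t\mapsto\xi(\zeta_0,\bar\mu_t)$ is continuous in $L^2(\Omega;E_1)$. For $f_1,\dots,f_p\in H_1$, the covariances of the $\langle f_l,\bar M^N_t\rangle$ are thus Riemann sums converging to \eqref{eq:cov}. By \textbf{P2} and \eqref{eq:interp}, $(\langle f_l,G^N\rangle)_{l\le p}$ converges in law in $\mathcal C(\R_+,\R^p)$ to the centered process with independent Gaussian increments and this covariance. This identifies every limit point of $G^N$, and only tightness remains.

Let $\Pi_p$ be the projection on the first $p$ vectors of an orthonormal basis of $E_1$. We have just seen that $(\Pi_pG^N)_N$ is tight for each $p$. By \eqref{eq:doob},
\[
\sup_N\E\|G^N-\Pi_pG^N\|_{1,T}\le2\Big(T\sup_{t\le T}\E\|(I-\Pi_p)\xi(\zeta_0,\bar\mu_t)\|_1^2\Big)^{1/2}.
\]
The right side tends to $0$ as $p\to\infty$, by Dini's theorem. By \textbf{P3}, $(G^N)_N$ is tight in $\mathcal C([0,T],E_1)$ for every $T$, hence in $\mathcal C(\R_+,E_1)$.
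\end{proof}

\subsection{Proofs of Theorem \ref{th:clt} and Corollary \ref{co:var}}

\begin{proof}[Proof of Theorem \ref{th:clt}]
\textbf{Step 1. The equation for $\eta^N$.} Set
\begin{align*}
M^N_t&=\frac1{\sqrt N}\sum_{k<\lfloor Nt\rfloor}\xi(\zeta_k,\nu^N_k),\\
R^N_t&=\frac1{\sqrt N}\sum_{k<\lfloor Nt\rfloor}r_k-\frac{Nt-\lfloor Nt\rfloor}{\sqrt N}\,\bT_{v[\mu^N_t]}\mu^N_t .
\end{align*}
Summing \eqref{eq:step} over $k<\lfloor Nt\rfloor$ gives
\[
\mu^N_t=\mu^N_0+\int_0^t\bT_{v[\mu^N_s]}\mu^N_s\,\di s+\frac{M^N_t+R^N_t}{\sqrt N}.
\]
Subtract the equation for $\bar\mu$ in Lemma~\ref{le:moments}, multiply by $\sqrt N$ and use \eqref{eq:split}. We obtain \eqref{eq:lin} with $\mu=\mu^N$. That is, path by path,
\begin{equation}\label{eq:exact}
\eta^N=S(w^N,\mu^N),\qquad w^N=\eta^N_0+M^N+R^N .
\end{equation}
Since $\zeta_k$ is independent of $\mathcal F^N_k$, the summands of $M^N$ are conditionally centered. So \eqref{eq:doob}, \eqref{eq:xi} and Lemmas~\ref{le:moments} and~\ref{le:step} give
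\begin{equation}\label{eq:MR}
\E\|M^N\|_{1,T}\le C,\qquad \E\|R^N\|_{1,T}\le\frac C{\sqrt N}.
\end{equation}
Also $\E\|\eta^N_0\|_1^2\le C$, by independence of the $\theta^i_0$.

\medskip\noindent
\textbf{Step 2. A priori bound.} By \eqref{eq:exact} and \eqref{eq:key},
\[
\|\eta^N\|_{2,T}\le Ce^{C\|\mu^N\|_{0,T}}\|w^N\|_{1,T}.
\]
Both norms on the right have bounded expectations, so $\|\eta^N\|_{2,T}$ is bounded in probability. Hence $\varepsilon_N=\|\mu^N-\bar\mu\|_{2,T}$ tends to $0$ in probability. It is bounded in $L^4$ by Lemma~\ref{le:moments}, so $\E\varepsilon_N^2\to0$.

\medskip\noindent
\textbf{Step 3. Convergence.} Since $\mu^N=\bar\mu+\eta^N/\sqrt N$ and $B$ is bilinear, \eqref{eq:exact} can be rewritten as
\[
\eta^N=S(w^N+D^N),\qquad D^N_t=\frac1{\sqrt N}\int_0^tB(\eta^N_s,\eta^N_s)\,\di s .
\]
By linearity and \eqref{eq:key} with $n=3$,
\[
\|\eta^N-S(\eta^N_0+G^N)\|_{4,T}\le C\,\big\|D^N+(M^N-\bar M^N)+(\bar M^N-G^N)+R^N\big\|_{3,T}.
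\]
Each of the four terms on the right tends to $0$ in probability. For the first, \eqref{eq:B} gives $\|D^N\|_{3,T}\le CN^{-1/2}\|\eta^N\|_{2,T}^2$. For the second, \eqref{eq:doob} and \eqref{eq:xi} give
\[
\E\|M^N-\bar M^N\|_{3,T}\le C\Big(\frac1N\sum_{k<NT}\E\|\nu^N_k-\bar\mu_{k/N}\|_2^2\Big)^{1/2}\le C(\E\varepsilon_N^2)^{1/2}.
\]
The last two are covered by \eqref{eq:interp} and \eqref{eq:MR}.

As $T$ is arbitrary, the Skorokhod distance in $\mathcal D(\R_+,E_4)$ between $\eta^N$ and $S(\eta^N_0+G^N)$ tends to $0$ in probability. By Lemma~\ref{le:noise}, \eqref{eq:S} and the continuous mapping theorem, $\eta^N$ therefore converges in law in $\mathcal D(\R_+,E_4)$ to the continuous process
\begin{equation}\label{eq:limit}
\eta^\star=S(\eta^\star_0+\sG).
\end{equation}

\medskip\noindent
\textbf{Step 4. Identification and uniqueness.} Equation \eqref{eq:L} is exactly \eqref{eq:lin} with $\mu=\bar\mu$ and $w=\eta_0+\sG$, tested against $f\in H_5$. So, by \eqref{eq:limit} and Lemma~\ref{le:noise}, $\eta^\star$ is a weak solution with the stated initial law and covariance. Two solutions with the same $\eta_0$ and $\sG$ differ by a solution of \eqref{eq:lin} with $w=0$, which vanishes by Lemma~\ref{le:linear}. This is pathwise uniqueness.

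Finally, let $\eta$ be any weak solution with the stated initial law and covariance, driven by $\tilde\sG$, and put $w=\eta_0+\tilde\sG$. By independence, $w$ and $\eta^\star_0+\sG$ have the same finite-dimensional distributions, hence the same law in $\mathcal C(\R_+,E_5)$. By \textbf{P4}, the Borel subsets of $\mathcal C(\R_+,E_1)$ are Borel in $\mathcal C(\R_+,E_5)$. So $w$ lies almost surely in $\mathcal C(\R_+,E_1)$, and has the law of $\eta^\star_0+\sG$ there. Lemma~\ref{le:linear} gives $\eta=Sw$, which has the law of $\eta^\star$ by \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:var}]
In \eqref{eq:limit}, neither $S$ nor the law of $\eta^\star_0$ depends on the algorithm. Each limit is a continuous linear image of a centered Gaussian process, hence is centered Gaussian.

Averaging $\xi^{\rm MiVI}((x,y,z^1,z^2),\mu)$ over $(z^1,z^2)\sim\gamma\otimes\gamma$ gives $\xi^{\rm BbB}((x,y),\mu)$. So $\xi'=\xi^{\rm MiVI}-\xi^{\rm BbB}$ is uncorrelated with $\xi^{\rm BbB}$. The construction of $\sG$ in Lemma~\ref{le:noise} uses only that $\xi$ is centered and satisfies \eqref{eq:xi}. Applied to $\xi'$, it yields a $\mathfrak G$-process $\sG'$ with paths in $\mathcal C(\R_+,E_1)$, which we take independent of $(\eta^\star_0,\sG^{\rm BbB})$. Covariances add, so $\sG^{\rm BbB}+\sG'$ has the law of $\sG^{\rm MiVI}$. By linearity of $S$, the process $\eta^{\rm MiVI}$ has the law of $\eta^{\rm BbB}+S\sG'$.
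\end{proof}

\end{document}
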